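\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}

\title{Expected-Max Q-Learning under Coverage:\\ Sharp, Horizon-Free Suboptimality Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many offline reinforcement learning (RL) methods draw $N$ actions from a behavior policy and execute the one of highest value. \citet{emaq} formalized this as the Expected-Max Q-Learning (EMaQ) operator, and bounded the suboptimality of its fixed point by the horizon times a worst-case one-step gap. We determine the worst-case suboptimality in terms of coverage. If the visitation distribution of a policy is at most $C$ times that of the behavior policy, EMaQ obtains at least a fraction $(N-1)/(N+C-1)$ of that policy's improvement over the behavior policy, and its normalized return falls short by at most $(C-1)/(N+C-1)$. Neither bound depends on the horizon. The first constant is optimal for every discount factor, and the second is optimal in the long-horizon limit, among all rules that execute one of $N$ sampled actions. We also find the exact first constant when good actions have probability at least $p$, and prove an instance-dependent inequality that contains the original theorem. Finally, we obtain tight rates when only a moment of the density ratio is bounded, and a guarantee for learned behavior models whose error term does not grow with $N$.
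\end{abstract}

\section{Introduction}

A simple way to improve a policy without leaving its support is to sample several of its actions and keep the best. This idea is used in offline RL \citep{bcq,emaq} and in agents built on language models \citep{turnbon}. Each sample costs a call to a generative model, so one would like to know how many are needed.

\citet{emaq} studied this question through the EMaQ operator. Their main theorem bounds suboptimality by the largest gap $\Delta(s,N)$ between the best supported action and the best of $N$ samples. With returns normalized to $[0,1]$ and effective horizon $H$, it gives $H(1-p)^N$ when optimal actions have probability at least $p$ in every state. A single state with a rare good action can make this bound vacuous. The authors observed that small $N$ often suffices in practice. They suggested that the decay of $\Delta(s,N)$ measures the difficulty of a problem, and left its analysis open.

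Later theory describes difficulty by coverage. Offline RL uses the single-policy concentrability coefficient $C$ \citep{rashidinejad}, and best-of-$N$ selection for one decision has been analyzed in similar terms \citep{block,huang,sriraman}. Summing one-step bounds over time gives a loss of order $HC/N$. This suggests that the number of samples per step must grow with the horizon.

We show that it need not. Let $J$ be the normalized return, $\mu$ the behavior policy and $\pi^N_\mu$ the EMaQ policy. Every policy $\pi$ with concentrability at most $C$ satisfies
\begin{equation}\label{eq:intro}
J(\pi)-J(\pi^N_\mu)\;\le\;\frac{C}{N+C-1}\bigl(J(\pi)-J(\mu)\bigr)\;\le\;\frac{C-1}{N+C-1},
\end{equation}
and both constants are best possible. Thus $N$ samples guarantee a loss of at most $\varepsilon$ at all horizons if and only if $N\ge (C-1)(1/\varepsilon-1)$. The reason is that whatever a covered policy gains over EMaQ at a state can be charged to what EMaQ gains over $\mu$ at that state. The latter gains add up to $J(\pi^N_\mu)-J(\mu)\le1$, however long the horizon.

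Our main theorem also accounts for the parameter $p$. Together with the earlier bound, it determines the worst case jointly in $N$, $C$, $p$ and $H\ge2$, up to a universal constant. We then show how the decay of $\Delta(s,N)$ enters the suboptimality, and treat unbounded density ratios, learned Q-functions and learned behavior models.

\section{Background}\label{sec:background}

Consider an MDP $\langle\mathcal S,\mathcal A,r,\cP,\gamma\rangle$ with standard Borel state and action spaces, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. All functions are measurable. Write $H=1/(1-\gamma)$, $\cP V(s,a)=\E_{s'\sim\cP(\cdot|s,a)}V(s')$ and $x_\pm=\max\{\pm x,0\}$. The visitation distribution and the \emph{normalized} return of a policy are
\[
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^\pi\bigl[(s_t,a_t)\in\cdot\,\bigr],\qquad J(\pi)=\E_{d^\pi}[r]\in[0,1].
\]
Q-values are not normalized, and lie in $[0,H]$. For every bounded $V$ and every policy, even a history-dependent one, telescoping gives
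\begin{equation}\label{eq:flow}
\E_{d^\pi}[V-\gamma\cP V]=(1-\gamma)\E_\rho[V].
\end{equation}

Fix a stationary behavior policy $\mu$. A stationary policy $\pi$ is \emph{supported} if $\pi(\cdot|s)\ll\mu(\cdot|s)$ for all $s$. By induction on $t$, $d^\pi$ then has a density $w(s,a)$ with respect to $d^\mu$. For $C\ge1$ and $p\in[0,1)$, a supported policy is \emph{$(C,p)$-covered} if
\[
d^\pi\le C\,d^\mu\qquad\text{and}\qquad p\,\pi(\cdot|s)\le\mu(\cdot|s)\quad\text{for all }s.
\]
The first condition is single-policy concentrability. The second is empty when $p=0$. If $\mu$ gives probability at least $p>0$ to the optimal actions in every state, then conditioning $\mu$ on those actions gives an optimal policy that satisfies the second condition.

\paragraph{Expected-Max Q-Learning (EMaQ)}
For a bounded function $Q$, let
\[
m_n(s)=\E_{a_1,\dots,a_n\sim\mu(\cdot|s)}\Bigl[\max_{i\le n}Q(s,a_i)\Bigr],\qquad \Delta(s,n)=m_\infty(s)-m_n(s),
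\]
where the samples are independent and $m_\infty(s)$ is the essential supremum of $Q(s,\cdot)$ under $\mu(\cdot|s)$. The EMaQ operator $\cT^N_\mu Q=r+\gamma\cP m_N$ is a $\gamma$-contraction in the supremum norm. Let $\pi_Q$ be the policy that executes the best of $N$ samples according to $Q$. For the fixed point $Q=Q^N_\mu$, this policy is denoted $\pi^N_\mu$, and its Q-function is $Q^N_\mu$. We abbreviate $J_N=J(\pi^N_\mu)$.

In a finite MDP, let $\pi^*_\mu$ be an optimal supported policy, with Q-function $Q^*_\mu$. \citet[Theorem~3.5]{emaq} prove
\begin{equation}\label{eq:old}
\|Q^N_\mu-Q^*_\mu\|_\infty\le\gamma H\max_{s,a}\E_{s'}[\Delta(s',N)]\le\gamma H\max_s\Delta(s,N),
\end{equation}
where $\Delta$ may be computed from either $Q^N_\mu$ or $Q^*_\mu$. For normalized returns this gives $J(\pi^*_\mu)-J_N\le\max_s\Delta(s,N)$. When optimal actions have probability at least $p$, it gives $H(1-p)^N$.

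\paragraph{Performance differences}
For a bounded $Q$, put $A=Q-m_N$, $e=\cT^N_\mu Q-Q$ and $v=(1-\gamma)\E_\rho[m_N]$. Taking $V=m_N$ in \eqref{eq:flow} gives the standard identity \citep{kakade,xiejiang}
\begin{equation}\label{eq:pd}
J(\pi)=v+\E_{d^\pi}[A+e]\quad\text{for all }\pi,\qquad\text{and so}\qquad J(\pi_Q)=v+\E_{d^{\pi_Q}}[e].
\end{equation}
At the fixed point, $e=0$ and $v=J_N$.

An \emph{$N$-sample selector} is a policy that draws $N$ fresh actions from $\mu(\cdot|s)$ at each step and executes one of them. Its rule may use the history and full knowledge of the MDP. The mean of $A$ under its visitation distribution is at most zero, so by \eqref{eq:pd} its return is at most $J_N$. Lower bounds on $J(\pi)-J_N$ therefore apply to every $N$-sample selector.

\section{Suboptimality of Expected-Max Q-Learning}

We begin with an inequality at a single state, and use it to prove the main theorem. We then relate the result to $\Delta(s,N)$ and extend it to learned components. Proofs not given in this section are in Appendix~\ref{app:proofs}.

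\subsection{The Expected Maximum at a Single State}

For $p\in[0,1)$, define the effective number of samples
\[
N_p=\sum_{j=0}^{N-1}(1-p)^{-j}.
\]
It is nondecreasing in $p$, and $N_0=N$. For $p>0$,
\begin{equation}\label{eq:Np}
N_p=\frac{1-(1-p)^N}{p(1-p)^{N-1}},\qquad p\,(N_p-1)=(1-p)^{1-N}-1.
\end{equation}
For $N\ge2$, also define
\begin{equation}\label{eq:Gamma}
\Gamma(s,N)=\Delta(s,N)\left[1-\left(\frac{\Delta(s,N)}{\Delta(s,1)}\right)^{1/(N-1)}\right].
\end{equation}
A product with the factor $\Delta(s,N)=0$ is read as zero.

\begin{lemma}\label{lem:local}
Fix $N\ge2$, a bounded $Q$ and a state $s$. Write $\E_\mu$ for expectation over $a\sim\mu(\cdot|s)$.
\begin{enumerate}
\item[(a)] If $p\in[0,1)$ and $g:\mathcal A\to[0,1]$ satisfies $\E_\mu[g]\ge p$, then
\[
\E_\mu[gA]\le\frac{m_N(s)-m_1(s)}{N_p-1}.
\]
\item[(b)] The positive part of $A$ satisfies
\[
\E_\mu[A_+]\le\Gamma(s,N)\le\frac{\Delta(s,N)}{N-1}\log\frac{\Delta(s,1)}{\Delta(s,N)}\le\frac{m_N(s)-m_1(s)}{N-1}.
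\]
\end{enumerate}
\end{lemma}

The right-hand sides involve the improvement $m_N-m_1$ that selection achieves at $s$. Unlike the range of $Q$, this quantity telescopes along trajectories of $\mu$.

\subsection{Sharp Bounds for the Fixed Point}

\begin{theorem}\label{thm:main}
For every $N\ge1$ and every $(C,p)$-covered policy $\pi$,
\begin{equation}\label{eq:main}
J(\pi)-J_N\;\le\;\frac{C}{N_p+C-1}\bigl(J(\pi)-J(\mu)\bigr)\;\le\;\frac{C-1}{N_p+C-1}\,J(\pi).
\end{equation}
\end{theorem}

\begin{proof}
Since $r\ge0$ and $d^\pi\le Cd^\mu$, we have $J(\mu)\ge J(\pi)/C$. This gives the second inequality. The first is an equality for $N=1$, so let $N\ge2$ and $Q=Q^N_\mu$.

Factor the density as $w(s,a)=w_0(s)\frac{d\pi(\cdot|s)}{d\mu(\cdot|s)}(a)$, where $w_0$ is the density of the state marginals. Let $c(s)$ be the essential supremum of $w(s,\cdot)$ under $\mu(\cdot|s)$. For $d^\mu$-almost every $s$, coverage gives $c(s)\le C$ and $p\,c(s)\le w_0(s)$. If $c(s)>0$, then $g=w(s,\cdot)/c(s)$ lies in $[0,1]$ almost surely and has mean $w_0(s)/c(s)\ge p$. Lemma~\ref{lem:local}(a) gives
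\[
\E_{a\sim\mu(\cdot|s)}[w(s,a)A(s,a)]\le\frac{C}{N_p-1}\bigl(m_N(s)-m_1(s)\bigr),
\]
which also holds if $c(s)=0$.

Average over $s\sim d^\mu$. By \eqref{eq:pd} for $\pi$, the left side becomes $J(\pi)-J_N$. By \eqref{eq:pd} for $\mu$,
\begin{equation}\label{eq:budget}
\E_{d^\mu}[m_N-m_1]=-\E_{d^\mu}[A]=J_N-J(\mu).
\end{equation}
Hence $(N_p-1)(J(\pi)-J_N)\le C(J_N-J(\mu))$. Add $C(J(\pi)-J_N)$ to both sides.
\end{proof}

The case $p=0$ gives \eqref{eq:intro}. It needs no lower bound on action probabilities, and applies to continuous actions. EMaQ does not know $C$ or $p$, so it meets the bound for all covered policies at once.

Any policy satisfies $Q^\pi(s,a)=r(s,a)+\gamma HJ(\pi)$ when $\rho=\cP(\cdot|s,a)$. So if, in a finite MDP, $\pi^*_\mu$ is $(C,p)$-covered from each of these initial distributions, then
\[
\|Q^N_\mu-Q^*_\mu\|_\infty\le\gamma H\,\frac{C-1}{N_p+C-1}.
\]
For $Np\ge1$ this is at most $2\gamma H(C-1)p(1-p)^{N-1}$. The corresponding consequence of \eqref{eq:old} is $\gamma H^2(1-p)^N$.

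We next show that Theorem~\ref{thm:main} cannot be improved. Let $\mathcal R(N,C,p,\gamma)$ be the supremum of $J(\pi)-J_N$ over all MDPs with discount $\gamma$, initial distributions, behavior policies and $(C,p)$-covered policies $\pi$.

\begin{theorem}\label{thm:sharp}
Let $N\ge1$, $C>1$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $p\in(0,1)$, there is an instance where the first inequality in \eqref{eq:main} is an equality between positive numbers. For $p=0$, the factor $C/(N+C-1)$ cannot be lowered.
\item[(b)] Let $\kappa(\gamma)=\max_{k\in\mathbb N}\gamma^{k+1}k(k+1)^{-1-1/k}$, where $\mathbb N=\{1,2,\dots\}$. Then $\kappa(\gamma)\ge\gamma^2/4$, $\kappa(\gamma)\to1$ as $\gamma\to1$, and
\[
\kappa(\gamma)\,\frac{C-1}{N+C-1}\le\mathcal R(N,C,0,\gamma)\le\frac{C-1}{N+C-1}.
\]
\item[(c)] If $\gamma\ge1/2$ and $p\in[0,1)$, then
\[
\frac{\tau}{175}\le\mathcal R(N,C,p,\gamma)\le\tau,\qquad\text{where}\quad\tau=\min\left\{\frac{C-1}{N_p+C-1},\;H(1-p)^N\right\}.
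\]
\end{enumerate}
All lower bounds hold for finite MDPs with two actions and a deterministic optimal policy $\pi$.
\end{theorem}

Identity \eqref{eq:budget} uses the fact that coverage is measured against the visitation distribution of $\mu$. This is the natural reference for data collected along trajectories. With an arbitrary reference distribution on states, the factor $H$ returns.

\begin{proposition}\label{prop:arbitrary}
Let $N\ge2$, $C\ge2$ and $\gamma\ge1/2$. Suppose only that $d^\pi(ds,da)\le C\sigma(ds)\mu(da|s)$ for some state distribution $\sigma$. The worst-case value of $J(\pi)-J_N$ is then within universal constant factors of $\min\{1,HC/N\}$.
\end{proposition}

Thus an argument that treats states separately, and ignores how the data reach them, cannot prove Theorem~\ref{thm:main}.

\subsection{The Decay of $\Delta$ as a Measure of Complexity}

The next theorem has no coverage assumption. It connects \eqref{eq:old} with \eqref{eq:intro}.

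\begin{theorem}\label{thm:instance}
Let $N\ge2$, let $\pi$ be supported with density $w$, and let $Q$ be bounded. For every $c:\mathcal S\to[0,\infty)$,
\begin{equation}\label{eq:instance}
J(\pi)-J_N\le\E_{d^\mu}\Bigl[c(s)\Gamma(s,N)+\bigl(w(s,a)-c(s)\bigr)_+\Delta(s,N)\Bigr]+\E_{d^\pi}[e]-\E_{d^{\pi_Q}}[e].
\end{equation}
For $Q=Q^N_\mu$, we have $e=0$ and $\E_{d^\mu}[\Gamma(s,N)]\le(J_N-J(\mu))/(N-1)$. The choice $c=0$, with $Q=Q^N_\mu$ or $Q=Q^*_\mu$, implies the corresponding version of \eqref{eq:old}.
\end{theorem}

For a policy with $d^\pi\le Cd^\mu$, the choice $c=C$ and $Q=Q^N_\mu$ gives
\[
J(\pi)-J_N\le C\,\E_{d^\mu}[\Gamma(s,N)]\le\frac{C}{N-1}\,\E_{d^\mu}\left[\Delta(s,N)\log\frac{\Delta(s,1)}{\Delta(s,N)}\right].
\]
This gives a precise form to the complexity measure suggested by \citet{emaq}. The maximum over states becomes an average over the data. Each gap is multiplied by the bracket in \eqref{eq:Gamma}, which is its geometric rate of decay per additional sample. A gap that hardly decays comes from very rare actions. It contributes little, because a covered policy also takes those actions rarely.

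An intermediate choice of $c$ handles unbounded density ratios at the optimal rate.

\begin{theorem}\label{thm:moment}
Let $N\ge2$ and $\alpha>0$. If $\pi$ is supported and $\E_{d^\pi}[w^\alpha]\le K^\alpha$, then
\[
J(\pi)-J_N\le 2\,H^{\frac1{1+\alpha}}\left(\frac{K}{N-1}\right)^{\frac{\alpha}{1+\alpha}}.
\]
Conversely, for $K\ge2$ and $\gamma\ge1/2$, some finite MDP has an optimal policy $\pi$ with $\E_{d^\pi}[w^\alpha]\le K^\alpha$ and
\[
J(\pi)-J_N\ge c_\alpha\min\Bigl\{1,\;H^{\frac1{1+\alpha}}(K/N)^{\frac{\alpha}{1+\alpha}}\Bigr\},
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

The case $\alpha=1$ is $\chi^2$ coverage. There, a small loss $\varepsilon$ requires $N=\Theta(KH/\varepsilon^2)$ in the worst case. The dependence on the horizon disappears as $\alpha\to\infty$.

\subsection{Learned Q-Functions and Behavior Models}

In practice, actions are drawn from an estimate $\nu$ of $\mu$, and the fixed point is only approximated. The estimate may miss part of the support of $\mu$, so a policy covered by $\mu$ need not be covered by $\nu$. Define
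\[
h^2(s)=\int\Bigl(\sqrt{d\mu(\cdot|s)}-\sqrt{d\nu(\cdot|s)}\Bigr)^2,\qquad \eta=\E^\mu\Bigl[\sum_{t\ge0}\gamma^th^2(s_t)\Bigr]=H\,\E_{d^\mu}[h^2].
\]
Thus $\eta$ is the squared Hellinger error accumulated along a trajectory of the true behavior policy.

\begin{theorem}\label{thm:learned}
Let $Q$ take values in $[0,H]$, and let $e=\cT^N_\nu Q-Q$. Let $\hat\pi$ execute the best of $N$ samples from $\nu$ according to $Q$. If $d^\pi\le Cd^\mu$, then
\[
J(\pi)-J(\hat\pi)\le C\left(\frac8N+4\eta+2\,\E_{d^\mu}[e_+]\right)+\E_{d^{\hat\pi}}[e_-].
\]
For every $C>1$ and $\eta_0>0$, there is an instance with $d^\pi\le Cd^\mu$ and $\eta\le\eta_0$ in which every selector that samples from $\nu$ loses at least $\gamma^2\min\{1,C\eta_0/2\}$, for every $N$.
\end{theorem}

At the fixed point of $\cT^N_\nu$, the loss is at most $8C/N+4C\eta$. The cost of the behavior model is therefore quadratic in Hellinger distance and does not grow with $N$. Away from the fixed point, the term $\E_{d^{\hat\pi}}[e_-]$ accounts for overestimation. It vanishes for a pessimistic critic, meaning $Q\le\cT^N_\nu Q$. We do not bound it for ordinary fitted Q-functions.

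\section{Related Work}

\paragraph{Offline RL}
Maximizing over actions sampled from a behavior model appears in BCQ \citep{bcq}. The EMaQ operator, its dynamic programming properties and the bound \eqref{eq:old} are due to \citet{emaq}. Its optimality among selectors is an instance of the theory of MDPs with stochastic action sets \citep{boutilier}. Single-policy concentrability is usually used to bound the amount of data required \citep{rashidinejad}, whereas here it determines the number of action samples. Evaluating a performance difference identity under both a comparator and the behavior policy is also central to \citet{atac}. The Hellinger change of measure in Theorem~\ref{thm:learned} is a standard device \citep{dec}.

\paragraph{Best-of-$N$ Selection}
The closest quantitative results concern one decision. \citet{block} analyze approximate rejection sampling by truncating the density ratio, as we do in Theorem~\ref{thm:instance}. For a fixed prompt, \citet{huang} obtain sampling errors of order $e^{-N/C}$ under a uniform ratio bound, and $K/N$ up to a logarithm under $\chi^2$ coverage. They also account for errors in the reward model. \citet{sriraman} prove nearly matching upper and lower bounds for win rates. Theorems~\ref{thm:sharp} and~\ref{thm:moment} show that the sequential rates are different: $(C-1)/(N+C-1)$ and $\sqrt{KH/N}$. For sequential problems, \citet{turnbon} give a condition under which selection at each turn improves on the base policy. We know of no earlier horizon-free bound, or exact worst-case constant, for per-step selection against a covered policy.

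\paragraph{Expectiles and Thresholds}
The outer inequality in Lemma~\ref{lem:local}(b) can be written as $N\E_\mu[A_+]\le\E_\mu[A_-]$. It says that the expected maximum is at least the expectile at level $N/(N+1)$. Expectiles are the backups used in implicit Q-learning \citep{iql}. This special case of the lemma also follows from the known spectral envelope of expectiles \citep{delbaen,lakshmanan}. Our bounds involving $p$ and $\Gamma$ need the stronger statements proved here. Balancing the excess above a threshold against an algorithm's own gain is familiar from prophet inequalities \citep{samuelcahn}.

\section{Conclusion}

Under single-policy concentrability $C$, the worst-case normalized loss of EMaQ over all horizons is exactly $(C-1)/(N+C-1)$. No other way of choosing among $N$ samples per step has a better guarantee. The instance-dependent bound contains the original theorem and identifies the role of the decay of $\Delta(s,N)$. These results concern the cost of sampling finitely many actions. A full statistical analysis of fitted EMaQ would also have to control overestimation under the learned policy.

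\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Single-State Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We omit $s$ and write $\Delta_n=\Delta(s,n)$. Adding a constant to $Q$ changes none of the inequalities, so assume $Q\ge0$.

\emph{Part (a).} Let $b=\E_\mu[g]$, $u(t)=\mu(Q>t)$ and $f(u)=1-(1-u)^N$. Then
\[
m_1=\int_0^\infty u(t)\,dt,\qquad m_N=\int_0^\infty f(u(t))\,dt,\qquad \E_\mu[gQ]\le\int_0^\infty\min\{b,u(t)\}\,dt.
\]
Therefore
\begin{equation}\label{eq:layer}
\E_\mu[gA]\le\int_0^\infty\phi_b(u(t))\,dt,\qquad\text{where}\quad\phi_b(u)=\min\{b,u\}-bf(u).
\end{equation}
If $b\in\{0,1\}$, then $\phi_b\le0$ and the claim follows. Otherwise, since $N_b\ge N_p$, it suffices to show
\begin{equation}\label{eq:scalar}
(N_b-1)\phi_b(u)\le f(u)-u\qquad\text{for all }u\in[0,1].
\end{equation}
Both sides vanish at $u=1$. For $b\le u<1$ we have $\phi_b(u)=b(1-u)^N$, and \eqref{eq:Np} gives
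\[
(N_b-1)\phi_b(u)=\bigl[(1-b)^{1-N}-1\bigr](1-u)^N\le\bigl[(1-u)^{1-N}-1\bigr](1-u)^N=f(u)-u,
\]
with equality at $u=b$. On $[0,b]$, the left side of \eqref{eq:scalar} minus the right side is $(N_b-1)(u-bf(u))-f(u)+u$. This is convex because $f$ is concave. It vanishes at $0$ and at $b$, so it is nonpositive between them.

\emph{Part (b).} Let $U=\E_\mu[A_+]$. For the first inequality we may assume $U>0$. Take $g=\mathbf 1\{A>0\}$, with mean $b$. Since $\E_\mu[A]\le0$, we have $b<1$. Since $A\le\Delta_N$ almost surely, $z=U/\Delta_N$ satisfies $0<z\le b$. Part (a) with $p=z$ gives
\[
\Delta_N\,z\,(N_z-1)\le m_N-m_1=\Delta_1-\Delta_N.
\]
By \eqref{eq:Np}, $(1-z)^{1-N}\le\Delta_1/\Delta_N$. Solving for $z$ yields $U\le\Gamma(s,N)$. The other two inequalities follow from $1-\exp(-x)\le x$ and $\log x\le x-1$.
\end{proof}

\subsection{Two Families of Hard Instances}\label{app:families}

The MDPs below have two actions, $\good$ and $\bad$. They have $\ell\ge1$ states called \emph{gates}, $k\ge1$ states called \emph{rungs}, and two absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. The initial state is gate $1$.

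Gate $i$ can be visited only at time $i-1$, and rung $j$ only at time $\ell+j-1$. The absorbing states are entered at time $T=\ell+k$. To enforce this, a transition that would arrive early passes through its own path of waiting states. At waiting and absorbing states the two actions have the same effect, and $\mu$ plays $\good$. Every policy then has return $\gamma^T\Pr[\text{reach }\top]$. We call reaching $\bot$ a \emph{failure}.

Fix $D>1$ and $\theta\in(0,1)$, and put $q=1-\theta$. The behavior policy plays $\good$ with probability $D^{-1/\ell}$ at a gate and $\theta$ at a rung. At gate $i<\ell$, $\good$ leads to the next gate. At gate $\ell$, it leads to a state drawn from a distribution $L_g$ on the rungs and $\top$. At any gate, $\bad$ leads to a state drawn from a distribution $L_b$ on the rungs, $\top$ and $\bot$. So $\mu$ draws from $L_g$ with probability $1/D$, and otherwise from $L_b$.

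The comparator $\pi$ always plays $\good$. In both families it never fails, so it is optimal. It satisfies $p\pi\le\mu$ whenever $p\le\min\{\theta,D^{-1/\ell}\}$. To check $d^\pi\le Dd^\mu$, it suffices to check the pairs $(\text{rung }j,\good)$. Indeed, the ratio is $D^{i/\ell}$ at $(\text{gate }i,\good)$ and zero at $\bad$ actions. The probability of any waiting or absorbing state is a fixed nonnegative combination of the probabilities of pairs at gates and rungs.

If every $N$-sample selector fails with probability at least $y_g$ after a draw from $L_g$, and at least $y_b$ after a draw from $L_b$, then
\begin{equation}\label{eq:fail}
J(\pi)-J_N\ge\gamma^T\min\{y_g,y_b\}.
\end{equation}

\paragraph{The ladder}
At a rung, $\good$ leads to $\top$. The action $\bad$ leads to the next rung, or to $\bot$ from rung $k$. Take $\lambda>0$ and $\delta\ge0$, and set
\[
\beta=\lambda(D-1)\theta/q,\qquad\text{subject to}\quad k\beta\le1\quad\text{and}\quad\lambda+\delta\le1.
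\]
The distribution $L_g$ gives mass $\beta$ to each rung and the rest to $\top$. The distribution $L_b$ gives mass $\lambda$ to rung $1$, mass $\delta$ to $\bot$, and the rest to $\top$.

The behavior policy visits rung $1$ with probability $\lambda(1-1/D)+\beta/D=\lambda(1-1/D)/q$. A fraction $q$ of this mass moves to the next rung, where it is joined by mass $\beta/D$ from $L_g$. By induction, all rungs have the same probability. Each pair $(\text{rung }j,\good)$ thus has probability $\beta/D$ under $\mu$ and $\beta$ under $\pi$. Hence $d^\pi\le Dd^\mu$, and
\begin{equation}\label{eq:laddermu}
J(\pi)-J(\mu)=\gamma^T(1-1/D)(\lambda+\delta).
\end{equation}
A selector at rung $j$ fails if all its samples at rungs $j,\dots,k$ are $\bad$, which has probability $q^{N(k-j+1)}$. With $u=q^{Nk}$, and using \eqref{eq:Np}, we may take
\begin{equation}\label{eq:laddery}
y_g=\beta\sum_{i=1}^kq^{Ni}=\lambda\,\frac{D-1}{N_\theta}\,(1-u),\qquad y_b=\lambda u+\delta.
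\end{equation}

\paragraph{The chain}
At a rung, $\bad$ leads to $\bot$. The action $\good$ leads to the next rung, or to $\top$ from rung $k$. Set $D=1+2kq/\theta$ and $\ell=2k$. Bernoulli's inequality gives $D\le(1+q/\theta)^{2k}=\theta^{-2k}$, so $D^{-1/\ell}\ge\theta$. The distribution $L_g$ is concentrated on rung $1$. The distribution $L_b$ gives mass $1/2$ to $\bot$ and $1/(2k)$ to each rung.

By induction, $\mu$ visits each rung with probability
\[
\frac1D+\frac{1-1/D}{2k}=\frac1{D\theta},
\]
so each pair $(\text{rung }j,\good)$ has probability $1/D$. Hence $d^\pi\le Dd^\mu$. A selector that starts at rung $1$ needs a $\good$ sample at every rung. We may therefore take
\begin{equation}\label{eq:chainy}
y_g=1-(1-q^N)^k\ge\tfrac12\min\{1,kq^N\},\qquad y_b=\tfrac12.
\end{equation}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part (a).} Use the ladder with $D=C$ and $\theta=p$, and choose $\ell$ so that $C^{-1/\ell}\ge p$. Let $x=(C-1)/N_p$. Choose $k$ so large that $u=q^{Nk}$ satisfies $u\le x(1-u)$. Set $\delta=\lambda(x(1-u)-u)$, with $\lambda>0$ small enough that $k\beta\le1$ and $\lambda+\delta\le1$. Then
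\[
y_g=y_b=\lambda x(1-u),\qquad\lambda+\delta=\lambda(1+x)(1-u).
\]
By \eqref{eq:fail} and \eqref{eq:laddermu},
\[
\frac{J(\pi)-J_N}{J(\pi)-J(\mu)}\ge\frac{x}{(1-1/C)(1+x)}=\frac{C}{N_p+C-1}.
\]
Theorem~\ref{thm:main} gives the reverse inequality. These comparators are also $(C,0)$-covered, and $N_p\to N$ as $p\to0$. This proves the claim for $p=0$.

\emph{Part (b).} The upper bound follows from Theorem~\ref{thm:main}. Fix $k\ge1$, and put
\[
y=\frac{C-1}{N+C-1},\qquad u=y+\frac{1-y}{k+1},\qquad q=u^{1/(Nk)}.
\]
Use the ladder with $D=C$, $\theta=1-q$, $\ell=\lambda=1$ and $\delta=0$. By Bernoulli's inequality,
\[
q^{-Nk}=\frac1u\le\frac1y=1+\frac{N}{C-1}\le\left(1+\frac1{k(C-1)}\right)^{Nk}.
\]
Hence $k\beta=k(C-1)(1/q-1)\le1$, as required. We have $y_b=u\ge y$. Since $N_\theta\le Nq^{-N}=Nu^{-1/k}$ and $u\ge1/(k+1)$, equation \eqref{eq:laddery} gives
\[
y_g\ge\frac{C-1}{N}(1-u)u^{1/k}=y\,\frac{k}{k+1}\,u^{1/k}\ge y\,k(k+1)^{-1-1/k}.
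\]
Apply \eqref{eq:fail} with $T=k+1$ and maximize over $k$. The choice $k=1$ shows $\kappa(\gamma)\ge\gamma^2/4$. Letting first $\gamma\to1$ and then $k\to\infty$ shows $\kappa(\gamma)\to1$.

\emph{Part (c), upper bound.} The first term of $\tau$ comes from Theorem~\ref{thm:main}. The second is the known one-step bound, which we verify for a general comparator. It is trivial for $p=0$. For $p>0$, apply \eqref{eq:layer} to $Q=Q^N_\mu$ and $g=p\,d\pi(\cdot|s)/d\mu(\cdot|s)$, whose mean is $p$. The function $\phi_p$ vanishes at $0$, is convex on $[0,p]$ and decreases on $[p,1]$. So $\phi_p\le\phi_p(p)=p(1-p)^N$. Since $u(t)=0$ for $t\ge H$, we obtain $\E_{a\sim\pi(\cdot|s)}[A]\le H(1-p)^N$. Now use \eqref{eq:pd}.

\emph{Part (c), lower bound.} Let
\[
\theta=\max\Bigl\{p,\frac1{N+1}\Bigr\},\qquad B=(C-1)\theta/q,\qquad Z=\min\{B,H\}.
\]
We first show that
\begin{equation}\label{eq:Z}
\mathcal R(N,C,p,\gamma)\ge\tfrac1{64}\min\{1,Zq^N\}.
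\end{equation}

Suppose $Z<2$. Use the ladder with $k=\ell=\lambda=1$, $\delta=0$ and $D=1+Zq/(2\theta)$, so that $\beta=Z/2<1$. Then $D\le C$ and $D\le1/\theta$, so $\pi$ is $(C,p)$-covered. Here $y_g=\beta q^N\le y_b$, and \eqref{eq:fail} gives a loss of at least $\gamma^2Zq^N/2\ge Zq^N/8$.

Suppose $Z\ge2$. Use the chain with $k=\lfloor Z/2\rfloor\ge Z/4$. Since $2k\le B$, we have $D\le C$, so $\pi$ is $(C,p)$-covered. Also $T=3k\le3H/2$. For $H\ge2$ we have $\gamma^H=(1-1/H)^H\ge1/4$, so $\gamma^T\ge1/8$. Equations \eqref{eq:fail} and \eqref{eq:chainy} now give \eqref{eq:Z}.

It remains to compare \eqref{eq:Z} with $\tau$. Note that $\tau\le1$ and $\tau\le(C-1)/N_p$. If $\theta=p$, then $q^N\le(1+1/N)^{-N}\le1/2$, so
\[
\frac{C-1}{N_p}=\frac{Bq^N}{1-q^N}\le2Bq^N.
\]
Together with $\tau\le Hq^N$, this gives $\min\{1,Zq^N\}\ge\tau/2$. Otherwise $\theta=1/(N+1)$. Then $B=(C-1)/N\ge\tau$, $H\ge\tau$ and $q^N\ge\exp(-1)$, so $\min\{1,Zq^N\}\ge\tau\exp(-1)$. Finally, $64\exp(1)<175$.
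\end{proof}

\subsection{Arbitrary Reference Distributions}

\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
For $Q=Q^N_\mu$, identity \eqref{eq:pd} and Lemma~\ref{lem:local}(b) give
\[
J(\pi)-J_N\le C\,\E_{s\sim\sigma}\E_\mu[A_+]\le\frac{CH}{N-1}.
\]
The loss is also at most $1$.

For the lower bound, let $\theta=1/(N+1)$ and $\beta=\min\{1,C\theta/2\}$. Take two states $o$ and $x$ with reward $1$, and an absorbing state $\bot$ with reward $0$. Start at $o$. From $o$ or $x$, the action $\good$ leads to $x$ with probability $\beta$ and to $o$ otherwise, while $\bad$ leads to $\bot$. Let $\mu(\good|o)=1$ and $\mu(\good|x)=\theta$. Let $\pi$ always play $\good$, and let $\sigma$ be uniform on $\{o,x\}$. The hypothesis holds because $d^\pi(o,\good)\le1\le C/2$ and $d^\pi(x,\good)\le\beta\le C\theta/2$.

Put $z=\beta(1-\theta)^N\ge\beta/3$. A selector is outside $\bot$ at time $t\ge1$ with probability at most $(1-z)^{t-1}$. Summing over $t$ gives
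\[
J(\pi)-J_N\ge\frac{\gamma^2z}{1-\gamma+\gamma z}\ge\frac{\gamma^2}{2}\min\{1,Hz\}.
\]
This is at least a universal constant times $\min\{1,HC/N\}$.
\end{proof}

\subsection{Instance-Dependent Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Since $\pi_Q$ is a selector, \eqref{eq:pd} gives
\[
J(\pi)-J_N\le J(\pi)-J(\pi_Q)=\E_{d^\mu}[wA]+\E_{d^\pi}[e]-\E_{d^{\pi_Q}}[e].
\]
Write $\Delta=\Delta(\cdot,N)$. Almost surely $A_+\le\Delta$, so $wA\le cA_++(w-c)_+\Delta$. Lemma~\ref{lem:local}(b) now gives \eqref{eq:instance}. The bound on $\E_{d^\mu}[\Gamma]$ follows from the same lemma and \eqref{eq:budget}.

To recover \eqref{eq:old}, take $c=0$ and $\pi=\pi^*_\mu$ in a finite MDP. With $c=0$, the argument above also works for $N=1$. For $Q=Q^N_\mu$, the right side of \eqref{eq:instance} is $\E_{d^\pi}[\Delta]$. For $Q=Q^*_\mu$, we have $e=-\gamma\cP\Delta$, and by \eqref{eq:flow} the right side is
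\[
\E_{d^\pi}[\Delta-\gamma\cP\Delta]+\E_{d^{\pi_Q}}[\gamma\cP\Delta]=\E_{d^{\pi_Q}}[\Delta].
\]
Now let $\rho=\cP(\cdot|s,a)$. Under any policy, the law of each $s_t$ is a mixture of transition distributions. Both expressions are therefore at most $\|\cP\Delta\|_\infty$. Since $0\le Q^*_\mu(s,a)-Q^N_\mu(s,a)=\gamma H(J(\pi)-J_N)$, inequality \eqref{eq:old} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
For a constant $c>0$, Markov's inequality gives
\[
\E_{d^\mu}[(w-c)_+]\le d^\pi(w>c)\le(K/c)^\alpha.
\]
Theorem~\ref{thm:instance} with $Q=Q^N_\mu$ and $\Delta\le H$ then yields
\[
J(\pi)-J_N\le\frac{c}{N-1}+H(K/c)^\alpha.
\]
Choose $c^{1+\alpha}=(N-1)HK^\alpha$.

For the lower bound, use the setup of Appendix~\ref{app:families} with one gate, one rung, $D=4/3$ and $\theta=1/(N+1)$. At the rung, $\good$ leads to $\top$ and $\bad$ to $\bot$. Let $L_b$ be concentrated on the rung. Let $L_g$ give mass $\beta$ to the rung and the rest to $\top$, where now
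\[
\beta=\min\left\{\frac19,\;\left[\bigl(1-(3/4)^\alpha\bigr)H\Bigl(\frac{K}{8N}\Bigr)^\alpha\right]^{\frac1{1+\alpha}}\right\}.
\]
The behavior policy visits the rung with probability at least $1/4$. So the pair $(\text{rung},\good)$ has $w\le4\beta/\theta\le8\beta N$, and its $d^\pi$-mass is at most $\beta/H$. The behavior policy reaches $\top$ with probability at least $\frac34\cdot\frac89=\frac23$, so $w\le3/2$ there. At the other pairs visited by $\pi$, $w=4/3$. Since $K\ge2$,
\[
\E_{d^\pi}[w^\alpha]\le(3K/4)^\alpha+\beta^{1+\alpha}(8N)^\alpha/H\le K^\alpha.
\]
By \eqref{eq:fail}, the loss is at least $\gamma^2\beta(1-\theta)^N\ge\beta/12$.
\end{proof}

\subsection{Learned Components}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
The upper bound is trivial for $N<8$, so let $N\ge8$. Define $m_n$, $A$ and $v$ using $\nu$ in place of $\mu$. Then $|A|\le H$, $v\le1$, and \eqref{eq:pd} holds with $\pi_Q=\hat\pi$.

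Fix a state. Lemma~\ref{lem:local}(b), applied to $\nu$, gives $(N-1)\E_\nu[A_+]\le-\E_\nu[A]$. Equivalently, $N\E_\nu[A_+]\le\E_\nu[A_-]$. Let $h^2_+$ and $h^2_-$ be the contributions to $h^2$ of $\{A>0\}$ and $\{A<0\}$. Apply the inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ to the densities of $\mu$ and $\nu$, once in each direction:
\begin{align*}
\E_\mu[A_+]&\le2\E_\nu[A_+]+2Hh_+^2\le\frac2N\E_\nu[A_-]+2Hh_+^2\\
&\le\frac4N\E_\mu[A_-]+\frac{4H}{N}h_-^2+2Hh_+^2\le\frac4N\E_\mu[A_-]+2Hh^2.
\end{align*}

Let $U=\E_{d^\mu}[A_+]$ and $\epsilon=\E_{d^\mu}[e_+]$. By \eqref{eq:pd} for $\mu$,
\[
\E_{d^\mu}[A_-]=U+v-J(\mu)+\E_{d^\mu}[e]\le U+1+\epsilon.
\]
Averaging the single-state bound over $d^\mu$ gives $U\le\frac4N(U+1+\epsilon)+2\eta$. Since $N\ge8$, it follows that $U\le8/N+\epsilon+4\eta$. Finally, \eqref{eq:pd} and coverage give
\[
J(\pi)-J(\hat\pi)=\E_{d^\pi}[A+e]-\E_{d^{\hat\pi}}[e]\le C(U+\epsilon)+\E_{d^{\hat\pi}}[e_-],
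\]
which proves the upper bound.

For the lower bound, use the ladder with $D=C$, $k=\ell=\lambda=1$ and $\delta=0$. Choose $\theta$ so that $\beta=(C-1)\theta/q$ equals $\min\{1,C\eta_0/2\}$. Let $\nu$ agree with $\mu$ except at the rung, where it always plays $\bad$. There $h^2=2(1-\sqrt q)\le2\theta$. The pair $(\text{rung},\good)$ has probability $\beta/C$ under $\mu$, so $\eta\le2\beta/C\le\eta_0$. Whichever action a selector takes at the gate, it reaches the rung with probability at least $\beta$. If it samples from $\nu$, it then fails. Its loss is therefore at least $\gamma^2\beta$.
\end{proof}

\end{document}
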